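# A Dichotomy for Approval Voting under Tame Self-Join-Free Database Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Approval-Based Committee (ABC) voting selects a fixed number of candidates from the approval sets of the voters. Yona and Kimelfeld proposed to restrict the committee by dependencies over a database of context. They determined the data complexity of Approval Voting (AV) for one pattern of tuple-generating dependencies (TGDs). We extend their theorem to every self-join-free set of TGDs, under arbitrary functional dependencies, subject to a condition that we call tameness. Tameness holds, for example, if every premise variable occurs in a database atom of the premise, or if there are no functional dependencies. The committee relation may occur any number of times on both sides of a TGD.

We assign a computable *load* to each such set. If the load is at most two, a winning committee under AV can be found in polynomial time. Otherwise, it is NP-complete to decide whether a legal committee reaches a given score, even with one voter. If no premise mentions the committee, the hardness already holds for the existence of a legal committee. Finally, unless 3SAT on $n$ variables can be solved in time $2^{O(\sqrt n)}$, the dichotomy fails when either tameness or self-join-freeness is dropped.

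## 1 Introduction

In ABC voting, the ballots are sets of approved candidates and the outcome is a committee of a prescribed size [8]. The simplest rule, AV, maximizes the total number of approvals of the members. For rules such as Proportional Approval Voting and Chamberlin–Courant, finding a winner is NP-hard even when every committee is allowed [8]. AV is therefore the natural rule for asking which restrictions on the committee preserve tractability.

This question has mostly been studied for constraints on candidate labels. Bredereck et al. [1] and Celis et al. [2] considered quotas. In particular, Bredereck et al. showed that interval quotas on two laminar families of labels are tractable for additive scores, while three families are not. Ianovski [6] added comparisons between groups and gave a dynamic program for the tree-like case. Zhou, Wang and Guo [15] classified propositional constraints by the number of labels per candidate and the number of occurrences per label. In these models, the individual constraints are part of the input.

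Yona and Kimelfeld [14] instead fix a set of dependencies over a schema extended with a relation $\mathrm{Com}$ for the committee, and take the database as input. Their framework has since been implemented in the DVote system [13]. Their main complexity theorem concerns the $t$ constraints

$$\forall x\,[R_i(x)\to\exists c\,[S_i(c,x)\land \mathrm{Com}(c)]],\qquad 1\le i\le t. \tag{1}$$

It states that AV is tractable if $t\le2$ and the first attribute of every $S_i$ is a key. When $t\ge 3$ or one of these keys is absent, the existence of a legal committee is NP-complete. The theorem does not cover joins of database relations, several committee members in one conclusion, or requirements triggered by electing someone. We know of no later classification that covers them.

In this work, we classify all tame self-join-free sets of TGDs under arbitrary functional dependencies (Theorem 4.1). Self-join-freeness is a customary setting for dichotomies in database theory, such as the one for resilience [4]. Here it restricts only the database relations, and $\mathrm{Com}$ may repeat freely. The criterion is that a single number, the load, is at most two. For (1) with keys, the load is $t$. We also show that both of our assumptions are needed, provided that 3SAT has no $2^{O(\sqrt n)}$-time algorithm (Theorem 4.2).

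The tractable cases end in two known algorithms: the one for two laminar families [1, 14], and dynamic programming on trees [6, 7]. Our contribution is to reduce every tame self-join-free set of load at most two to these algorithms, and to prove that every other such set is hard. The proofs also use direct products of tables [3] and cycles of implications that copy a variable [12].

## 2 Preliminaries

We first recall the framework of [14].

*Approval-Based Committee voting.* An election consists of candidates $C$, voters $V$, approval sets $A(v)\subseteq C$, and a size $k\ge1$. A *committee* is a $k$-subset $B$ of $C$. A scoring rule $f$ gives it the score $\sum_{v\in V}f(|B\cap A(v)|,|A(v)|)$. AV is the rule $f(i,j)=i$. Thus, the AV score is the total weight of the members, where the weight of a candidate is its number of approvals.

*Relational databases.* We fix a schema $\mathcal S$ and a set $\Delta$ of functional dependencies (FDs). Keys are a special case, and an FD may have an empty left side. All databases satisfy $\Delta$. For a database $D$ and $B\subseteq C$, the database $D[B]$ extends $D$ by interpreting the new unary symbol $\mathrm{Com}$ as $B$. A TGD has the form

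$$\forall\vec x\,[\varphi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y)],$$

where the *premise* $\varphi$ and the *conclusion* $\psi$ are conjunctions of atoms, and every variable of $\vec x$ occurs in $\varphi$. *Database atoms*, those over $\mathcal S$, may contain constants and repeated variables. The argument of a $\mathrm{Com}$ atom is a variable. We usually omit the universal quantifiers.

Given a finite set $\Gamma$ of TGDs, a committee $B$ is *legal* if $D[B]\models\Gamma$. It is *winning* if it has maximum score among the legal committees. We study data complexity, so $\mathcal S$, $\Delta$ and $\Gamma$ are fixed.

We remove from each conclusion the $\mathrm{Com}$ atoms that repeat an earlier atom of the TGD, and those whose variable occurs nowhere else. We then drop the TGDs with an empty conclusion. Since $k\ge1$, this preserves legality.

## 3 Constraints and Their Load

Fix a TGD $\tau$ with universal variables $X$ and existential variables $Y$. Let $P$ and $Q$ be the sets of variables of the $\mathrm{Com}$ atoms in the premise and the conclusion, respectively. These sets are disjoint.

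An FD of $\Delta$ induces an FD among the variables of each atom of its relation, by ignoring the positions that hold constants. Let $F$ be the set of all induced FDs, and $F_0$ the set of those induced in the premise. Write $Z^+$ for the closure of $Z$ under $F$, and put $W=X^+$.

A set $\Gamma$ is *self-join-free* if every symbol of $\mathcal S$ occurs at most once in $\Gamma$. A variable $x\in P$ is *guarded* if it occurs in a database atom of the premise. We call $\Gamma$ *tame* if, in each of its TGDs, every unguarded $x\in P$ satisfies

$$x\notin\big((X\cup Q)\setminus\{x\}\big)^+.$$

*Implied dependencies.* A *table* is a finite nonempty set of assignments to $X\cup Y$, called rows. It is *admissible* if it satisfies $F$ and has the following join property: an assignment to $X$ that agrees on each premise atom with some row is itself the restriction of a row.

Write $Z\Rightarrow Z'$ if every admissible table satisfies the FD $Z\to Z'$. Let $K=\{v\mid\emptyset\Rightarrow v\}$, and let $K_0$ be the closure of $\emptyset$ under $F_0$.

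*The premise.* Connect two variables of $X$ if they occur in a common premise atom. The connected components of this graph after deleting $K_0$ are the *blocks*. Those after deleting $K$ are the *factors*. Each factor lies in a block. A block is *exposed* if one of its variables occurs in the conclusion. For a factor $H$, let

$$N_H=(K\cup(X\setminus H))^+.$$

A variable $v\in W$ *depends on* $H$ if $v\notin N_H$.

*The conclusion.* Call the variables outside $W$ *private*. Connect two atoms of the conclusion if they share a private variable. The connected components are the *pieces*. A piece is *open* if it has a private variable. Otherwise it is a single atom, and we call it *rigid*. For a piece $\pi$, we define:

- $I_\pi$ is the set of its variables that are in $W$. The piece depends on a factor if some variable of $I_\pi$ does.
- $P_\pi$ is the set of variables of $P$ in the factors on which $\pi$ depends.
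- $Q_\pi$ is the set of variables of its $\mathrm{Com}$ atoms.

*The load.* A block $G$ has load $\lambda(G)=0$ if $|P\cap G|\le1$. It has load $2$ if $P\cap G$ consists of two variables, one of which determines the other under $F_0$. Otherwise, its load is $\infty$. The load of a piece is given by the first applicable line below.

| Line | Condition | $\lambda(\pi)$ |
|---|---|---|
| 1 | $I_\pi\subseteq K$ | $0$ |
| 2 | $Q_\pi=\emptyset$, and $P_\pi$ meets at most one factor | $0$ |
| 3 | $Q_\pi=\{y\}$, $P_\pi=\emptyset$, and $\pi$ is rigid | $0$ |
| 4 | $Q_\pi=\{y\}$, $P_\pi=\emptyset$, and $y\Rightarrow I_\pi$ | $1$ |
| 5 | $Q_\pi=\{y\}$, $P_\pi=\{x\}$, and $x\Rightarrow y$ | $2$ |
| 6 | $Q_\pi=\{y\}$, $P_\pi=\{x\}$, $y\Rightarrow I_\pi\cup\{x\}$, and the block of $x$ has no other variable of $P$ | $2$ |
| 7 | otherwise | $\infty$ |

A block is *charged* if it is exposed and meets no $P_\pi$ with $Q_\pi\neq\emptyset$. Finally,

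$$\lambda(\tau)=\max\Big\{\max_G\lambda(G),\ \sum_{G\text{ charged}}\lambda(G)+\sum_\pi\lambda(\pi)\Big\},\qquad \lambda(\Gamma)=\sum_{\tau\in\Gamma}\lambda(\tau).$$

A maximum over no blocks is $0$. Intuitively, the first term is the cost of falsifying the premise, and the second is the cost of satisfying the conclusion.

**Example 3.1.** The following TGD requires a member from every region:

$$\mathsf{Region}(r)\to\exists c,u\,[\mathsf{Works}(c,u)\land\mathsf{In}(u,r)\land\mathrm{Com}(c)].$$

Its load is $1$ if the first attributes of $\mathsf{Works}$ and $\mathsf{In}$ are the keys, and $\infty$ if either key is dropped. The next TGD requires every junior member to serve together with a mentor:

$$\mathsf{Junior}(c)\land\mathrm{Com}(c)\to\exists d\,[\mathsf{Mentors}(d,c)\land\mathrm{Com}(d)].$$

Its load is $2$ if either attribute of $\mathsf{Mentors}$ is a key, and $\infty$ with no FDs. With keys, the two TGDs together have load $3$. ∎

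**Example 3.2.** Consider

$$\mathrm{Com}(c)\land\mathrm{Com}(d)\to\exists u\,[\mathsf{Works}(c,u)\land\mathsf{Visits}(d,u)].$$

If the first attributes of both relations are the keys, the join property gives $u\in K$, although $u\notin\emptyset^+$. Each atom of the conclusion then depends on one factor, and the load is $0$. If only $\mathsf{Works}$ has its key, then $\mathsf{Visits}(d,u)$ depends on both $\{c\}$ and $\{d\}$, and the load is $\infty$. ∎

## 4 Complexity Study

Our main result is that the load determines the complexity.

**Theorem 4.1.** *Let $\Delta$ be any set of FDs and $\Gamma$ a tame self-join-free set of TGDs. The load $\lambda(\Gamma)$ is computable from $\Gamma$ and $\Delta$, and the following hold.*

1. *If $\lambda(\Gamma)\le2$, then one can find a winning committee under AV, or determine that no committee is legal, in polynomial time.*
2. *If $\lambda(\Gamma)\ge3$, then it is NP-complete to decide whether some legal committee has AV score at least a given threshold, even with one voter.*
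3. *If $\lambda(\Gamma)\ge3$ and no premise mentions $\mathrm{Com}$, then it is NP-complete to decide whether a legal committee exists.*

A constraint of the form (1) has load $1$ with its key and load $\infty$ without it. Hence, Parts 1 and 3 contain the theorem of Yona and Kimelfeld.

Part 3 cannot be extended to all premises. Consider

$$R(x)\land\mathrm{Com}(x)\land R'(z)\to\exists c\,[S(c,z)\land\mathrm{Com}(c)],$$

where the only FD says that $R$ has at most one tuple. The load is $\infty$. Yet, for $k<|C|$, we obtain a legal committee by omitting the candidate in $R$, and for $k=|C|$ there is only one committee to check.

The proof is in Appendix A. For tractability, we guess one assignment that satisfies each TGD, or one reason why its premise fails. What remains is at most two families of disjoint groups to be represented, or one nearly acyclic system of clauses. For hardness, we show that the parts contributing to the load can encode such systems independently of one another.

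The proof gives three extensions. First, Part 1 uses neither tameness nor self-join-freeness. It also allows arbitrary rational weights, so it applies to Satisfaction Approval Voting. Second, the hardness in Part 2 holds for every scoring rule with $f(1,1)>f(0,1)$, if the single voter is replaced by one voter for each candidate she approves.

Third, $\Gamma$ may include denial constraints $\neg\varphi$ that have a database atom and no comparisons, as long as it stays self-join-free. Treat such a constraint as $\varphi\to\exists z\,R(z)$ for a new symbol $R$. If $R$ is empty, the two constraints coincide. Otherwise the TGD is vacuous, as is the denial constraint when one of its relations is empty.

The next result shows the limits of the dichotomy.

**Theorem 4.2.** *Let $L$ be a ternary relation in which every two attributes form a key, and let $U$ be unary. Let $\Gamma$ consist of either one of the TGDs*

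$$\mathrm{Com}(x)\land\mathrm{Com}(x')\to\exists y\,[L(x,x',y)\land\mathrm{Com}(y)],\tag{2}$$

$$U(x)\land U(x')\land\mathrm{Com}(x)\land\mathrm{Com}(x')\to\exists y\,[L(x,x',y)\land U(y)\land\mathrm{Com}(y)].\tag{3}$$

*A winning committee under AV can be found in time $s^{O(\log s)}$ on inputs of size $s$. If the existence of a legal committee can be decided in polynomial time, then 3SAT on $n$ variables can be solved in time $2^{O(\sqrt n)}$.*

TGD (2) is self-join-free but not tame, and TGD (3) is tame but has a self-join. If 3SAT has no $2^{O(\sqrt n)}$-time algorithm, then it has no quasi-polynomial one either. Under this assumption, both problems are therefore neither polynomial nor NP-hard. The proof is in Appendix B.

## 5 Concluding Remarks

We classified the data complexity of AV for tame self-join-free sets of TGDs under arbitrary FDs. Several cases remain open. TGD (2) uses composite keys, so tameness may be avoidable when all keys are single attributes. We have not classified the mere existence of a legal committee when premises mention $\mathrm{Com}$. Our theorem also excludes denial constraints with self-joins or comparisons, including the one in the second theorem of [14].

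## A Proof of Theorem 4.1

We divide the proof into lemmas. Membership in NP is immediate, since a fixed TGD can be checked in polynomial time.

A premise atom meets at most one block and at most one factor. Hence, assignments that satisfy the premise in a common database agree on $K_0$ and can be recombined block by block. If they agree on $K\cap X$, they can also be recombined factor by factor. We use these facts throughout.

**Lemma A.1.** *The following hold for every TGD.*

*(a) The relation $\Rightarrow$ is decidable, so the load is computable. Moreover, $K_0\subseteq K\subseteq W$.*

*(b) A variable of $W$ depends on no factor if and only if it is in $K$. A variable in a factor depends on that factor and on no other.*

*(c) A piece depends only on factors that lie in exposed blocks.*

*Proof.* (a) Suppose that rows $\beta,\beta'$ of an admissible table violate an FD. Keep these two rows. Also keep one row for each occurring restriction $\alpha$ to $X$ with $\alpha(v)\in\{\beta(v),\beta'(v)\}$ for all $v\in X$. The result is admissible and has at most $2^{|X|}+2$ rows, so exhaustive search decides $\Rightarrow$. Clearly $K_0\subseteq K$. Two rows that agree exactly on $W$ form an admissible table, so $K\subseteq W$.

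(b) Every $N_H$ contains $K$. Conversely, let $v\in W$ lie in every $N_H$. Any two rows of an admissible table are joined by a sequence of rows in which consecutive rows agree on $X$ outside one factor $H$, or on all of $X$. They also agree on $K$, hence on $N_H$ or on $W$, and hence on $v$. Thus $v\in K$. A variable in $H$ lies in $N_{H'}$ for all $H'\ne H$ and is not in $K$, so it depends exactly on $H$.

(c) Let $G$ be an unexposed block. The set $(X\setminus G)^+\cup G$ is closed under $F$, because premise FDs have their right side in $X$ and conclusion FDs do not mention $G$. It therefore contains $W$. So $W\setminus G\subseteq N_H$ for every factor $H\subseteq G$. ∎

### A.1 Tractability

We view candidates as Boolean variables that are true when elected. A *cover* is a set of nonempty positive clauses on pairwise disjoint sets of variables. A set of clauses is *sparse* if its variable–clause incidence graph has an orientation with all outdegrees at most one. A conjunction of $i$ covers, $j$ sparse sets, and any number of clauses with at most one literal has *cost* $i+2j$.

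**Lemma A.2.** *Given such a conjunction of cost at most two, and rational weights, one can find a maximum-weight satisfying set of size $k$, if there is one, in polynomial time.*

*Proof.* Clauses with at most one literal fix variables or make the formula unsatisfiable.

Suppose that there are at most two covers. Their sets, together with the set $C$ for the size constraint, form two laminar families. The incidence matrix of a union of two laminar families is totally unimodular [11, Chapter 41], so linear programming solves the problem.

Otherwise, there is one sparse set. Each component of its incidence graph has at most one cycle. In each component separately, try both values of a variable on the cycle, which leaves a forest. Root its trees. For each node and each number of elected variables in its subtree, compute the best weight. At a variable node, also record its value. At a clause node, record whether a child satisfies it. Children, trees and components are merged one at a time by maximizing over the division of the count. ∎

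**Lemma A.3.** *Let $\lambda(\tau)<\infty$. Given $C$ and $D$, one can compute in polynomial time a list of formulas, each of cost at most $\lambda(\tau)$, such that $D[B]\models\tau$ if and only if $B$ satisfies one of them.*

*Proof.* A *match* is an assignment to $X$ that satisfies the premise in $D[C]$. A *full match* is an assignment to $X\cup Y$ that satisfies both premise and conclusion in $D[C]$. There are polynomially many of each, and the full matches satisfy $F$. A match $\alpha$ is *active* if $\alpha(P)\subseteq B$.

For a block $G$, let $\nu_G(\alpha)$ be the clause $\bigvee_{x\in P\cap G}\neg\alpha(x)$. If $\lambda(G)=0$, it has at most one literal. If $\lambda(G)=2$, these clauses have the form $\neg a\lor\neg p(a)$ for a partial function $p$. Orienting from $a$ to its clause and then to $p(a)$ shows that any set of them is sparse.

*No active match.* If there are no matches, the list consists of the true formula. Otherwise, recombination of blocks shows that no match is active exactly when one of the following holds:

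- The common value of some $x\in P\cap K_0$ is not elected.
- For some block $G$, all clauses $\nu_G(\alpha)$ hold.

We list each alternative. Its cost is at most $\max_G\lambda(G)$.

*Some active match.* In this case, $\tau$ requires a full match $\beta_0$ with $\beta_0(P\cup Q)\subseteq B$. We list one formula for every full match $\beta_0$.

Call a match *extendable* if it extends to a full match that agrees with $\beta_0$ on $K$. Every full match extending it then has this property, because $K\subseteq W$. Call a match $\alpha$ *good for* $\pi$ if it agrees with $\beta_0$ on $P\setminus P_\pi$ and every match that agrees with $\alpha$ on $P$ is extendable. The formula has three kinds of clauses.

- (C1) Unit clauses that elect $\beta_0(P\cup Q)$.
- (C2) The clause $\nu_G(\alpha)$, for each exposed block $G$ and each non-extendable match $\alpha$ that agrees with $\beta_0$ on $P\setminus G$.
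- (C3) For each piece $\pi$ in Lines 3–6, with $Q_\pi=\{y\}$, and each $\alpha$ good for $\pi$, the clause
$$\bigvee_{x\in P_\pi}\neg\alpha(x)\ \lor\bigvee_{b\in E(\alpha)}b,$$
where $E(\alpha)$ is the set of $y$-values of the full matches extending $\alpha$.

*Necessity.* Assume $D[B]\models\tau$ and (C1). The full matches whose restrictions are active form an admissible table that contains $\beta_0$. Hence, every active match is extendable. If a clause of (C2) failed, its match would be active, which is impossible. A clause of (C3) holds because its match is active whenever $\alpha(P_\pi)\subseteq B$.

*Sufficiency.* Assume (C1)–(C3), and let $\alpha$ be active. The conclusion does not mention the unexposed blocks, so we may replace the values of $\alpha$ on them by those of $\beta_0$. If no block is exposed, $\beta_0$ now satisfies the conclusion for $\alpha$, so assume that some block is exposed.

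By (C2), an active match is extendable whenever it agrees with $\beta_0$ on $P\setminus G$ for some exposed $G$. Apply this to the match that equals $\alpha$ on $G$ and $\beta_0$ elsewhere, for each exposed $G$. It follows that $\alpha$ agrees with $\beta_0$ on $K\cap X$.

For a set $\mathcal H$ of factors, let $\alpha_{\mathcal H}$ be the active match that equals $\alpha$ on these factors and $\beta_0$ elsewhere. Let $\mathcal H(\pi)$ and $\mathcal H(v)$ be the sets of factors on which $\pi$ and $v$ depend. Since $\lambda(\pi)$ is finite, Lemma A.1 shows that $P_\pi$ is contained in one exposed block. Hence, $\alpha_{\mathcal H}$ is good for $\pi$ whenever $\mathcal H\subseteq\mathcal H(\pi)$.

We can therefore extend $\alpha_{\mathcal H(\pi)}$ to a full match $\beta_\pi$ with $\beta_\pi(Q_\pi)\subseteq B$. In Line 1 take $\beta_0$, in Line 2 take any extension, and in Lines 3–6 use (C3).

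Let $v\in I_\pi$. Remove from $\mathcal H(\pi)$, one at a time, the factors on which $v$ does not depend. The extensions before and after removing $H$ agree on $K\cup(X\setminus H)$, and so on $N_H$, which contains $v$. Thus $\beta_\pi(v)$ is the value of $v$ in the extensions of $\alpha_{\mathcal H(v)}$. This value does not depend on $\pi$, and it equals $\alpha(v)$ if $v\in X$. Different pieces share no private variable. So the restrictions of the $\beta_\pi$ to their pieces combine with $\alpha$ into an assignment that satisfies the conclusion in $D[B]$.

*Cost.* Fix a piece in Lines 3–6. Since $|P_\pi|\le1$, its good matches are obtained from all matches by restricting the values of individual variables. Consequently, their full extensions form an admissible table, unless there are none.

If two full matches agree on $I_\pi$, we may exchange their values on the private variables of $\pi$. Hence, $E(\alpha)$ is determined by the values on $I_\pi$ of the extensions of $\alpha$. We obtain the following forms for (C3).

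- In Line 3, the clauses are units.
- In Line 4, two intersecting sets $E(\alpha)$ have the same values on $I_\pi$ and are equal. The clauses form a cover.
- In Line 5, each $x$-value $a$ has at most one clause, of the form $a\to p(a)$. The clauses are sparse.
- In Line 6, distinct clauses have disjoint sets $E(\alpha)$. Orient from each $b\in E(\alpha)$ to its clause, and from the clause to $\alpha(x)$. The clauses are sparse.

The clauses (C2) of a block $G$ cost at most $\lambda(G)$. It remains to pay for an exposed block $G$ of load $2$ that is not charged.

Such a block meets $P_\pi=\{x\}$ for a piece $\pi$ in Line 5. Let $H$ be the factor of $x$, and $x'$ the other variable of $P\cap G$. Then $x'\in N_H$ and $x\notin N_H$, so it is $x$ that determines $x'$ under $F_0$.

Suppose that $\pi$ has a clause for the $x$-value $a$, arising from a good match $\alpha$. Any match with $x$-value $a$ that agrees with $\beta_0$ on $P\setminus G$ agrees with $\alpha$ on $P$, and so is extendable. Thus $G$ has no clause for $a$. The clauses of $G$ and $\pi$ together therefore have at most one binary clause per $x$-value, and they form a single sparse set. Distinct blocks use distinct pieces, so the total cost is at most $\lambda(\tau)$. ∎

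For Part 1, try every way of choosing one formula per TGD. There are polynomially many ways, and Lemma A.2 applies to each conjunction.

### A.2 Hard families of formulas

The *exact problem* asks whether a given Boolean formula is satisfied by a set of exactly $h\ge1$ variables. A *link system* is a set of implications $a\to b$ in which each variable occurs at most once on each side. A *conflict system* is a set of clauses $\neg a\lor\neg b$ that form a graph of maximum degree two. Orienting its paths and cycles makes each variable the first of at most one clause and the second of at most one. We use two standard devices.

*Subdivided graphs.* Independent Set is NP-hard for graphs of maximum degree three [5]. Subdividing every edge twice increases the independence number by the number of edges [10]. Hence, it is also hard for the resulting *subdivided graphs*.

*Rings.* The exact problem is NP-hard when all clauses have the form $a\lor b$, by Vertex Cover. It is NP-hard when all have the form $\neg a\lor\neg b$, by Independent Set. It is also NP-hard when all have the form $a\to b$, by the following reduction from Clique.

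Given a graph with $m\ge\binom r2$ edges, represent each vertex by a cycle of implications on $m+1$ variables. Represent each edge by a variable that implies a variable in the cycle of each endpoint. A solution of size $(m+1)r+\binom r2$ consists of $r$ vertices and $\binom r2$ edges among them.

Now take an instance of one of these three forms, with $m$ clauses and target $h$, and put $\ell=4m+1$. Replace each variable $a$ by a *ring* $a_1\to a_2\to\dots\to a_\ell\to a_1$. Give each occurrence of $a$ its own index $i$. Replace each clause by a formula on its occurrences and at most two new auxiliary variables, such that the auxiliaries can be chosen to satisfy it exactly when the clause holds. Add $2m$ unconstrained variables, and ask for size $\ell h+2m$.

There are fewer than $\ell$ variables outside the rings, so a solution selects exactly $h$ rings. Conversely, a solution of the original instance can be padded to the required size with unconstrained variables. Hence, the two instances are equivalent.

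**Lemma A.4.** *The exact problem is NP-hard for conjunctions of three covers. It is also NP-hard for conjunctions of a link system or a conflict system with a second system of any one of the three kinds.*

*Proof.* For three covers, use 3-Dimensional Matching [5]. The variables are the triples, each coordinate gives a cover, and $h$ is the size of a ground set.

If one system is a link system, use it for the rings. The original clauses, placed on their occurrences, are pairwise disjoint. They form a cover, a conflict system or a link system, according to the form that we start from.

For two conflict systems, take a subdivided graph. At each vertex of degree three, put one incident edge in the second system. Put all other edges in the first.

For a cover and a conflict system, use SAT with at most three occurrences per variable, which is NP-hard [12]. Create a variable for each occurrence of a literal. The clauses give a cover, and complementary occurrences give a conflict system. Let $h$ be the number of clauses. ∎

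### A.3 Encoding formulas in a database

We say that $\tau$ *expresses* a formula $\Phi$ if we can construct, in polynomial time, relations for $\tau$ and a set of new *pinned* candidates with the following property. For every $B$ containing the pinned candidates, $\tau$ holds if and only if $B$ satisfies $\Phi$. Since $\Gamma$ is self-join-free, the constructions for different TGDs do not interfere.

For now, we add an atom $U_x(x)$ to the premise for each unguarded $x$, where $U_x$ is new and has no FDs. This does not change the load. Lemma A.8 removes these atoms. For that purpose, all constructions keep a pinned value for each such $x$.

*Tables.* The direct product of two tables has a row for each pair of rows, with pairs as values. Products of admissible tables are admissible, since both conditions can be checked coordinatewise.

For a factor $H$ and a nonempty set $J$, let $T_H(J)$ have one row for each $j\in J$. This row has value $0$ on $N_H$ and value $j$ elsewhere. The table satisfies $F$ because $N_H$ is closed. It has the join property because $X\setminus N_H=H$ is connected. Its rows differ on $I_\pi$ whenever $\pi$ depends on $H$.

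*The standard database.* Let $T$ be admissible. Instantiate the database atoms of the premise with all rows of $T$. A *demand* of a piece $\pi$ is the restriction of a row to $I_\pi$. A *witness* of a demand extends it by fresh values for the private variables of $\pi$, and contributes the resulting facts. Initially, every demand has one witness. We may give a demand of an open piece any number of witnesses, and we may delete the witness of a rigid database atom.

The values taken by a variable form its *column*. Initially, each value in each column of $P\cup Q$ is a distinct pinned candidate. We may instead *name* it by a variable of $\Phi$, or *discard* it by making it a non-candidate. We use each name at most once per column. Every relation belongs to one atom, so joins and FDs compare values only within a column. Naming and discarding therefore affect only the $\mathrm{Com}$ atoms.

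This database satisfies $\Delta$. Facts of different witnesses disagree on every private variable. An FD whose left side lies in $W$ also has its right side in $W$, and it holds because it holds in $T$.

Say that $B$ *raises* a demand if the demand is the restriction of a row $\beta$ with $\beta(P)\subseteq B$. Then:

> $(\ast)$ The TGD holds if and only if every raised demand has a witness whose $Q_\pi$-values are in $B$.

Indeed, by the join property, the assignments satisfying the premise are the restrictions of the rows $\beta$ with $\beta(P)\subseteq B$. Every fact agrees with some row on its variables in $W$. Following the FDs from $X$, we see that any extension of $\beta|_X$ that satisfies the conclusion agrees with $\beta$ on $W$. Since a piece is connected through private variables, the extension uses a single witness for it.

In particular, an unmodified one-row table expresses the true formula.

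*Conflicts.* Let $x,x'$ be distinct variables of $P$ in a block $G$. To add a *copy* of $G$, take a row, replace its values on $G$ by fresh ones, and add the facts of the premise atoms that meet $G$. Name the new values of $x$ and $x'$ by $a$ and $b$. Pin the other new values in $P$, and discard those in $Q$.

These atoms have all their variables in $G\cup K_0$. A new fact agrees with the other facts only on $K_0$, so the FDs still hold. By connectivity, an assignment satisfying the premise uses on $G$ either only values of $T$ or only those of one copy. Suppose that some row has only pinned values on $P\setminus G$. Then the copy adds exactly the clause $\neg a\lor\neg b$ in either of two situations.

- *$G$ is exposed.* Some variable of $G$ occurs in the conclusion. Its new value is absent from that relation or is discarded, so the conclusion fails for the copy.
- *The empty construction for $G$.* Start with a one-row table. Empty the relations of the conclusion, discard all values in $Q$, and delete the row's facts for the atoms that meet $G$. The conclusion now always fails, so $\tau$ says that no copy of $G$ has all its $P$-values elected.

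### A.4 Hardness

We first treat finite loads. Give a cover the load $1$, and give a link system or a conflict system the load $2$.

**Lemma A.5.** *If $\lambda(\tau)$ is finite, there is a fixed list of kinds of systems, of total load $\lambda(\tau)$, such that $\tau$ expresses every conjunction of systems of these kinds.*

*Proof.* If $\lambda(\tau)=\lambda(G)=2$ for a block $G$, the empty construction expresses any conflict system.

Otherwise, $\lambda(\tau)$ equals the sum in its definition. Let $J$ consist of the variables of the formula and a new symbol $\star$. Take the product of the tables $T_H(J)$ over all factors, or a one-row table if there is no factor. Let $\beta_{H,a}$ be the row with index $a$ at $H$ and index $\star$ elsewhere.

By Lemma A.1(b), the column of a variable in $H$ has one value for each index at $H$. For every $x$ such that $P_\pi=\{x\}$ for a piece of load $2$, name its value with index $a\ne\star$ by $a$. All other values in $P$ stay pinned.

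A piece of load $1$ is open and depends on a factor $H$ that is disjoint from $P$. The demands of the rows $\beta_{H,a}$ are distinct and always raised. Given a cover, use one such demand for each clause. Replace its witness by one witness for each variable of the clause, naming the $y$-value by that variable. This expresses the cover.

A piece of load $2$ has $P_\pi=\{x\}$, with $x$ in a factor $H$ on which it depends. Every row with the same demand as $\beta_{H,a}$ has index $a$ at $H$. Hence, this demand is raised exactly when $a\in B$. Naming the $y$-value of its witness by $b$ expresses $a\to b$. Thus the piece expresses any link system. Different pieces use different columns of $Q$, so their systems are independent.

Finally, no name has been used in the $P$-columns of a charged block, and the row with all indices $\star$ has only pinned values on $P$. So each charged block of load $2$ expresses any conflict system by copies. ∎

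We next treat the two sources of infinite load.

**Lemma A.6.** *If a block $G$ has infinite load, then $\tau$ expresses the independent sets of any subdivided graph.*

*Proof.* Use the empty construction for $G$.

Suppose that $|P\cap G|\ge3$, and choose three of these columns. We assign a column to each end of each edge, so that the two ends of an edge differ and the ends at a vertex differ. First do this at the original vertices. Each subdivided edge has a sequence of six ends, with the first and last already assigned, in which consecutive ends must differ. Three columns always suffice to complete it. Now add one copy of $G$ for every edge.

Otherwise, $P\cap G=\{x,x'\}$ and neither variable determines the other under $F_0$. An *$x$-star* is a family of copies that share their values on the $F_0$-closure of $x$ and are fresh elsewhere in $G$. The FDs still hold. An $x$-star has one $x$-value, its center, and any number of $x'$-values, its leaves. By connectivity, an assignment satisfying the premise takes its values on $G$ from one star. So a star forbids exactly the pairs consisting of its center and a leaf. Define $x'$-stars symmetrically.

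Orient each subdivided edge as $u\to e\to e'\to v$. Use one $x$-star for the edges leaving each original vertex, one $x'$-star for the edges entering it, and one copy for each middle edge. Every tail is named in column $x$ and every head in column $x'$, and no name is used twice in a column. ∎

**Lemma A.7.** *If all blocks have finite load and a piece $\pi$ has infinite load, then $\tau$ expresses a family of formulas whose exact problem is NP-hard.*

*Proof.* We have $I_\pi\not\subseteq K$, so $\pi$ depends on some factor. We consider five cases, each assuming that the earlier ones do not apply.

*Case 1: $P_\pi$ meets two factors $H$ and $H'$.* Choose $x\in P\cap H$ and $x'\in P\cap H'$. Given a graph, let $J$ consist of its vertices and $\star$, and use $T_H(J)\times T_{H'}(J)$. In columns $x$ and $x'$, name the value whose index is a vertex by that vertex. The row $(a,b)$ has its own demand, which is raised exactly when $a,b\in B$. For each edge $ab$, delete the witness of this demand, or discard its value if $\pi$ is a rigid $\mathrm{Com}$ atom. This expresses the independent sets of the graph.

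From now on, $Q_\pi\neq\emptyset$, since Line 2 does not apply.

*Case 2: $|Q_\pi|\ge2$.* The piece is open. Fix $y\in Q_\pi$ and a factor $H$ on which $\pi$ depends. Given an instance of Exact Cover by 3-Sets [5] with ground set $J$, use $T_H(J)$ and delete the initial witnesses of $\pi$. All demands are raised. For each triple $\{j_0,j_1,j_2\}$, create variables $c_0,c_1,c_2$. Give the demand of row $j_i$ a witness with $y$-value $c_i$, and with value $c_{i+1\bmod3}$ on the rest of $Q_\pi$. Let $h=|J|$.

An exact cover gives a solution of size $h$. Conversely, given a solution, choose an elected witness for each demand. Their $y$-values are $h$ distinct variables, so they exhaust the solution. Thus $c_i$ is elected only together with $c_{i+1\bmod3}$. The solution consists of whole triples, and these cover every element exactly once.

From now on, $Q_\pi=\{y\}$.

*Case 3: $y\not\Rightarrow I_\pi$.* The piece is open. Consider the pairs of rows of admissible tables that agree on $y$ but not on $I_\pi$. Fix such a pair $\beta,\beta'$, in a table $T_0$, that agrees on as many variables of $I_\pi$ as possible. Let $Z$ be the set of all variables on which the pair agrees.

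Given a graph with $m\ge2$ edges, put $r=\lceil\log_2m\rceil$ and $T=T_0^r$. This table has polynomial size. Assign to the edges distinct rows $\beta_e\in\{\beta,\beta'\}^r$. Any two of them agree exactly on $Z$. All values in $P$ are pinned, so all demands are raised.

Delete the witnesses of the demands $\beta_e|_{I_\pi}$. For each vertex $c$, add the facts of $\pi$ under the rows $\beta_e$ with $c\in e$, tagging the values of the private variables by $c$. These facts have a single $y$-value, which we name $c$. The FDs still hold, because facts that agree on a private variable belong to one witness or come from rows of $T$ with the same tag. Every fact still agrees with a row on $W$, so the argument for $(\ast)$ applies once we know which demands the tagged facts serve.

Let $\gamma$ satisfy the database atoms of $\pi$ using a fact with tag $c$. By connectivity, it uses only facts with that tag. Suppose that $\gamma|_{I_\pi}$ is the demand of a row $\beta''$. Erase the tags and overwrite $\beta''$ by $\gamma$. The resulting row agrees on each atom with a row of $T$, and on $X$ with $\beta''$. Adding it to $T$ therefore preserves admissibility.

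The new row agrees with every $\beta_e$ on $y$ and on $Z\cap I_\pi$. On any chosen variable of $I_\pi\setminus Z$, it also agrees with some $\beta_e$ with $c\in e$. By maximality, it agrees with this $\beta_e$ on all of $I_\pi$. Thus $c$ serves exactly the demands of its incident edges, and $\tau$ expresses the vertex covers of the graph.

From now on, $y\Rightarrow I_\pi$. Since Lines 3 and 4 do not apply, $P_\pi$ is nonempty. It lies in one factor $H$, and the block $G$ containing $H$ is exposed by Lemma A.1(c). As $\lambda(G)$ is finite, $|P\cap G|\le2$.

*Case 4: $P_\pi=\{x,x'\}$.* Use $T_H(J)$ for a sufficiently large $J$. A row expresses $a\to b$ if we name one of its values at $x,x'$ by $a$, leave the other pinned, and name the $y$-value of its witness by $b$. Apply the ring construction to clauses $\neg a\lor\neg b$, and express these clauses by copies of $G$. Each ring variable is in at most one such clause, which uses one of the columns $x,x'$. Use the other column for its outgoing implication.

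*Case 5: $P_\pi=\{x\}$.* Since Lines 5 and 6 do not apply, $x\not\Rightarrow y$. In addition, either $y\not\Rightarrow x$ or $G$ contains a second variable $x'$ of $P$.

Fix an admissible table $T_0$ that violates $x\to y$, and also violates $y\to x$ if $y\not\Rightarrow x$. A product of two counterexamples suffices. Use $T_0\times T_H(J)$ for a sufficiently large $J$. Its slices, one for each $j\in J$, have disjoint sets of $x$-values and of demands of $\pi$. Leave one slice unchanged. Each other slice can hold one of the following gadgets, where we discard all $x$-values of the slice that the gadget does not mention.

- A *link* $a\to b$. Name the $x$-value of a row $a$, and the $y$-value of its witness $b$.
- A *merge* from $a,a'$ to $b$, meaning $a\to b$ and $a'\to b$. It is available if $y\not\Rightarrow x$. Take two rows that agree on $y$ and differ on $x$. They have the same demand, since $y\Rightarrow I_\pi$. Name their $x$-values $a,a'$, and the $y$-value of the witness $b$.
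- A *fork* from $a$ to $b,b'$, meaning $a\to b$ and $a\to b'$. It is available if $\pi$ is rigid. Take two rows that agree on $x$ and differ on $y$, and name these values $a$, $b$ and $b'$.
- A *choice* $b_1\lor\dots\lor b_r$. It is available if $\pi$ is open. Keep the $x$-value of one row pinned, and replace the witness of its demand by $r$ witnesses with $y$-values $b_1,\dots,b_r$.

All other demands keep their pinned witnesses. By $(\ast)$, each gadget has exactly the stated meaning. If $x'$ exists, we can also add conflicts by copies of $G$.

If $\pi$ is open and $x'$ exists, choices express any cover without using names in column $x$. Copies then express any conflict system, and Lemma A.4 applies.

In the remaining situations, use the ring construction as follows. Here $a_i,b_j$ are the occurrences of a clause, and $e,e'$ are its auxiliary variables.

| Situation | Clause | Replacement |
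|---|---|---|
| $y\not\Rightarrow x$, rigid | $a\to b$ | a fork from $a_i$ to $a_{i+1},e$, and a merge from $b_j,e$ to $b_{j+1}$ |
| $y\not\Rightarrow x$, open | $a\lor b$ | the choice $e\lor e'$, and merges from $a_i,e$ to $a_{i+1}$ and from $b_j,e'$ to $b_{j+1}$ |
| $x'$ exists, rigid | $\neg a\lor\neg b$ | forks from $a_i$ to $a_{i+1},e$ and from $b_j$ to $b_{j+1},e'$, and the conflict $\neg e\lor\neg e'$ |

The ring implications not supplied by these gadgets are links. Each name occurs at most once per column. In every situation, the auxiliaries can be chosen exactly when the original clause holds. ∎

It remains to remove the atoms $U_x$. This is the only use of tameness.

**Lemma A.8.** *If $\tau$ is tame, the formulas constructed above can be expressed without the atoms $U_x(x)$, using the same candidates.*

*Proof.* We remove the atoms one at a time, after the whole candidate set has been fixed. Let $a$ be a pinned value in column $x$, and put $Z=((X\cup Q)\setminus\{x\})^+$. By tameness, $x\notin Z$.

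For each candidate $c$ that is not in column $x$, add a duplicate of all facts of the conclusion. In the duplicate, keep the columns in $Z$ unchanged. Rename the other columns injectively with fresh values, except that $a$ in column $x$ becomes $c$. Facts from different duplicates, or from a duplicate and the original, can agree only on variables in $Z$. Since $Z$ is closed, the FDs still hold.

An assignment that satisfies the conclusion with $x=a$ has a duplicate with $x=c$. Conversely, mapping duplicates back to originals preserves satisfaction of the conclusion, because $Q\subseteq Z$. This map fixes $X\setminus\{x\}$ and the old $x$-values, and it sends the $x$-value $c$ to $a$. Thus the obligations created by electing $c$ are equivalent to those of $a$, which is already elected. Removing $U_x(x)$ therefore changes nothing for committees that contain $a$. ∎

We can now prove Part 2. If some load is infinite, apply Lemma A.6 or A.7. Otherwise, the systems given by Lemma A.5 have total load at least three. They include three covers, or a system of load $2$ and one more system, so Lemma A.4 applies. Let all unused systems and TGDs express the true formula.

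In every case, $\Gamma$ expresses formulas whose exact problem is NP-hard. The candidates are the variables of the formula and the $p$ pinned candidates. Set $k=h+p$, and let one voter approve exactly the pinned candidates. A legal committee has score at least $p$ if and only if it consists of all pinned candidates and a solution of size $h$.

For Part 3, we have $P=\emptyset$ in every TGD. The only constructions that arise are three covers and Cases 2 and 3 of Lemma A.7. In all of them, every demand is raised, and every pinned candidate is a value of the only witness of some demand. For Case 3, this uses the fact that the tagged facts serve only the demands of edges. Hence, every legal committee contains all pinned candidates, and no voter is needed. Theorem 4.1 follows. ∎

## B Proof of Theorem 4.2

Write $a\cdot b=c$ if $(a,b,c)\in L$. The keys make this a partial operation with cancellation on both sides. Call a nonempty set of candidates a *subsquare* if the product of any two of its elements, possibly equal, is defined and lies in the set. A committee satisfies (2) exactly when it is a subsquare. It satisfies (3) exactly when its intersection with $U$ is empty or a subsquare.

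The algorithm uses the enumeration of generators familiar from group and quasigroup isomorphism [9].

**Lemma B.1.** *All subsquares can be listed in time $s^{O(\log s)}$.*

*Proof.* Let $B'\subsetneq B$ be subsquares, and let $b\in B\setminus B'$. For $a\in B'$, cancellation and finiteness give $a\cdot B'=B'$, and hence $a\cdot b\notin B'$. The $|B'|$ products $a\cdot b$ are distinct, so $|B|\ge2|B'|$.

It follows that every subsquare is generated by at most $1+\log_2|C|$ elements. Enumerate the nonempty sets of at most this size and close each under products. Reject a set if a product is undefined or is not a candidate. ∎

For (2), choose the best subsquare of size $k$. For (3), try the empty set and every subsquare contained in $U$, and complete each, when possible, with the heaviest candidates outside $U$. This proves the upper bound.

**Lemma B.2.** *A 3CNF formula on $n$ variables can be transformed, in time $2^{O(\sqrt n)}$, into an instance that has a legal committee if and only if the formula is satisfiable.*

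*Proof.* Let $d=\lceil\sqrt n\rceil$, and arrange the variables as entries of a $d\times d$ matrix over $\mathbb F_2$. Assume that each clause lists three literals, with repetitions allowed. The candidates are the vectors $(u_1,u_2,u_3,w_1,w_2,w_3)\in(\mathbb F_2^d)^6$ with the following properties.

1. If $u_i=0$, then $w_i=0$.
2. If $u_i=u_j$, then $w_i=w_j$.
3. Suppose that a clause has its variables at positions $(r_i,t_i)$, for $i=1,2,3$, and that each $u_i$ is the $t_i$-th unit vector. Then the clause is satisfied by giving its $i$-th variable the $r_i$-th entry of $w_i$.

Let $L$ contain all triples $(a,b,a+b)$ of candidates, let $U=C$, and let $k=2^{3d}$. The keys hold, and the construction takes time $2^{O(d)}$.

If a matrix $M$ satisfies the formula, the vectors $(u_1,u_2,u_3,Mu_1,Mu_2,Mu_3)$ are candidates and form a legal committee.

Conversely, a legal committee is closed under addition, so it is a subspace of dimension $3d$. By Property 1, its projection on $(u_1,u_2,u_3)$ is injective, and hence bijective. The committee is therefore the graph of a linear map. Property 1 also shows that this map has the form $w_i=M_iu_i$. Property 2 gives $M_1=M_2=M_3$, and Property 3 shows that this matrix satisfies every clause. ∎

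Running a polynomial-time algorithm on these instances would solve 3SAT in time $2^{O(\sqrt n)}$. Theorem 4.2 follows. ∎
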